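\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Metric Distortion from the Order of Majority Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study voting rules that are told which pairwise majorities are larger than which others, but not how large any of them is.
These \emph{margin-order rules} include Copeland, Minimax, Ranked Pairs, Schulze, and Split Cycle.
For an unrestricted number of candidates, the best metric distortion known in this class was $5$ for deterministic rules and $4$ for randomized rules.
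Both bounds are attained without using the margins at all.
We introduce the Ladder rule, a polynomial-time deterministic margin-order rule with distortion at most $13/3$, and prove that every deterministic margin-order rule has distortion at least $4$ with seven or more candidates.
The optimal deterministic distortion in the class is exactly $11/3$ for five or six candidates and exactly $4$ for seven.
For randomized margin-order rules and an unrestricted number of candidates, the optimum lies between $71/23$ and $31/8$.
Thus, with or without randomization, the order of the margins gives strictly better worst-case distortion than their signs and strictly worse distortion than their values.
\end{abstract}

\section{Introduction}

In metric voting, voters and candidates are points of an unknown metric space, and voters prefer nearer candidates \cite{abeps}.
A voting rule tries to find a candidate with small total distance to the voters.
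Its \emph{distortion} \cite{pr} is the largest factor by which it can miss the optimum.
With complete rankings, the best deterministic rules have distortion $3$ \cite{ghs}.

Many rules look only at the share $w_{ab}$ of voters who rank $a$ above $b$, for all candidates $a,b$.
Two versions of this information have been studied.
A rule that learns only the winner of each pairwise vote can achieve distortion $5$ if it is deterministic \cite{abeps} and $4$ if it is randomized \cite{fl}, and both values are optimal.
A rule that learns the numbers $w_{ab}$, called a \emph{C2 rule}, can do better.
The randomized optimum is then $3$ \cite{gkm,crww}.
In the deterministic case, Munagala and Wang \cite{mw} obtained $2+\sqrt5$, Charikar et al.~\cite{crtw} obtained $3.9312$, and Lin and Wang \cite{lw} obtained $1+2\sqrt2$ with their Path-Unblanketed Set rule.

The rules of \cite{mw,crtw} test the shares against fixed thresholds.
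The rule of Lin and Wang instead tests one share against another, always by an inequality $w_{ab}\le\lambda w_{ce}$.
At $\lambda=1$ it would need nothing but the sorted order of the shares.
It may then have no winner, however, and their general guarantee uses $\lambda=\sqrt2$.
This suggests the following question.
\emph{Is the order of the pairwise majorities enough to get below distortion $5$, and can it replace their sizes?}

Depending only on this order is a known axiom, \emph{ordinal margin invariance}, and many Condorcet methods satisfy it \cite{holliday}.
We call such rules \emph{margin-order rules}.
They are unaffected when the shares are observed through an unknown increasing function.
The familiar ways of using the order do not help with distortion: Ranked Pairs and the Schulze rule have distortion $\Theta(\sqrt m)$ with $m$ candidates \cite{kempe}.
To our knowledge, the optimal distortion of the class has not been considered before.

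\subsection{Our Contributions}

We show that the order is enough to get below $5$, and that it cannot replace the sizes.
Table~\ref{tab:results} gives the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on the optimal distortion for an unrestricted number of candidates.}
\label{tab:results}
\begin{tabular}{lcc}
\toprule
information about the margins & deterministic & randomized\\
\midrule
signs & $5$ \cite{abeps} & $4$ \cite{fl}\\
order (this paper) & $[4,\ 13/3]$ & $[71/23,\ 31/8]$\\
values & $[3.1828,\ 1+2\sqrt2]$ \cite{lw} & $3$ \cite{gkm,crww}\\
\bottomrule
\end{tabular}
\end{table}

Our main result is the \emph{Ladder rule}, a deterministic margin-order rule with distortion at most $13/3$ for every number of candidates (Section~\ref{sec:upper}).
A ladder is a chain of pairwise victories in which each victory is much stronger than the preceding one.
The order has no scale on which to measure ``much stronger'', so we express this through a transitivity condition.
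We prove that if $j$ costs more than $13/3$ times as much as $i$, then every ladder ending at $i$ can be cut short and redirected to $j$.
A candidate reached by ladders from the fewest candidates is therefore a good winner.
The proof compares social costs through several proxies at once, a direction proposed by Lin and Wang \cite{lw}.
A variant gives a randomized margin-order rule with distortion at most $31/8=3.875$.

For the lower bound, we construct elections that share one order of margins but have different margins (Section~\ref{sec:lower}).
They force deterministic distortion $11/3$ with five or six candidates and $4$ with seven or more.
Ranked Pairs matches these values for five, six, and seven candidates, and so is an optimal deterministic margin-order rule in those cases (Section~\ref{sec:small}).
By comparison, a C2 rule achieves about $3.3346$ with five or six candidates \cite{lw}.
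With clones, the same elections give a randomized lower bound that tends to $71/23\approx3.087$ as the number of candidates grows.
We do not close the two gaps in the middle row of Table~\ref{tab:results}.

\subsection{Additional Related Work}

Our cost comparisons use the biased-metric framework \cite{cr,crww}, and our use of proxies extends that of Charikar et al.~\cite[Corollary~4.3]{crtw} and Lin and Wang \cite{lw}.
Kempe \cite{kempe} bounded social costs along chains of pairwise victories.
Anshelevich et al.~\cite{abeps} proved that Ranked Pairs has distortion $3$ with at most four candidates.
One of our lower-bound elections is a three-voter version of the examples that Goel et al.~\cite{gkm} and Kempe \cite{kempe} used against Ranked Pairs and the Schulze rule.

The condition on the first victory of a ladder is the defeat relation of Split Cycle \cite{hp}, with only short cycles taken into account.
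Our randomized rule adapts the analysis of C1 maximal lotteries by Frank and Lederer \cite{fl}.
For rules that receive more than pairwise information, such as aggregate rankings of triples, see \cite{crtw,cai}.

\section{Preliminaries}

A profile $\sigma$ assigns a strict ranking $\succ_v$ of a set $C$ of $m$ candidates to each voter $v$ in a finite set $V$.
We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$.
The \emph{weight} $w_{ab}$ of the arc $a\to b$ is the share of voters with $a\succ_v b$, and $w_{aa}=\frac12$.
Paths are taken in the complete directed graph on $C$.
We have $w_{ab}+w_{ba}=1$, and transitivity of the rankings gives
\begin{equation}\label{eq:triangle}
w_{ac}\ge w_{ab}+w_{bc}-1\qquad(a,b,c\in C).
\end{equation}

Two profiles on $C$, with weights $w$ and $w'$, are \emph{order-equivalent} if $w_{ab}\ge w_{ce}\iff w'_{ab}\ge w'_{ce}$ for all $a,b,c,e\in C$.
Equivalently, their margins $w_{ab}-w_{ba}$ are in the same order.
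A \emph{margin-order rule} returns the same candidate on order-equivalent profiles, or the same lottery if it is randomized.

A pseudo-metric $d$ on $V\cup C$ is \emph{consistent} with $\sigma$ if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$.
The social cost of $c$ is $\SC(c)=\sum_v d(v,c)$.
The distortion of a rule is the least $\rho$ such that the expected social cost of its winner is at most $\rho\min_c\SC(c)$, for all profiles and all consistent $d$.
Let $D_m^{\mathrm{ord}}$ be the infimum distortion of deterministic margin-order rules on $m$ candidates.

When comparing a candidate $j$ with a candidate $i\ne j$ under a consistent $d$, we put
\[
x_a=d(a,i),\qquad A_v=d(v,j)-d(v,i),\qquad B_v=2d(v,i).
\]
Expectations are over a uniformly random voter.
Thus $\SC(j)\le(1+2\lambda)\SC(i)$ if and only if $\E A\le\lambda\E B$.
We use two standard facts:
\begin{equation}\label{eq:basic}
j\succeq_v a\ \Longrightarrow\ A_v\le x_a,
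\qquad\qquad
b\succeq_v a\ \Longrightarrow\ B_v\ge x_b-x_a.
\end{equation}
The first follows from $d(v,j)\le d(v,a)\le d(v,i)+x_a$.
The second follows from $x_b\le d(v,i)+d(v,b)\le d(v,i)+d(v,a)\le 2d(v,i)+x_a$.

\section{Upper Bounds for Margin-Order Rules}\label{sec:upper}

Recall where the bound of $5$ comes from \cite{abeps}.
If $\SC(j)>5\SC(i)$, then $j$ loses a majority vote to $i$ and to every candidate who beats $i$.
Hence $j$ cannot have the fewest losses.
We keep this counting argument and replace the majority relation.

\subsection{The Ladder Rule}

Fix $s\in\{2,3\}$.
The deterministic rule uses $s=2$, and the randomized rule uses $s=3$.
A pair $(a,b)$ of distinct candidates is \emph{$s$-firm} if there is no path from $b$ to $a$ with at most $s$ arcs, all of weight at least $w_{ab}$.
The one-arc path shows that a firm pair has $w_{ab}>\frac12$.
For distinct $a,b$, also define
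\[
\tau(a,b)=\min\{w_{ac}:\ c=b\ \text{ or }\ w_{bc}\ge w_{ab}\}.
\]
This is the worst result of $a$ against $b$ and against the candidates that $b$ beats at least as strongly as $a$ beats $b$.

\begin{definition}[Ladders]
Let $k_0,\ldots,k_r$ be candidates, with $r\ge1$ and consecutive terms distinct, and write $\omega_h=w_{k_{h-1}k_h}$.
The sequence is an \emph{$s$-ladder from $k_0$ to $k_r$} if $(k_0,k_1)$ is $s$-firm and
\[
\tau(k_h,k_{h+1})>\omega_h\qquad(1\le h<r).
\]
Let $P_s(j)$ be the set of candidates from which there is an $s$-ladder to $j$.
\end{definition}

\begin{mechanism}[Ladder Rule]
Select a candidate $j$ minimizing $|P_2(j)|$, breaking ties by a fixed order of the candidates.
\end{mechanism}

\begin{theorem}\label{thm:main}
For every number $m$ of candidates, the Ladder rule is a deterministic margin-order rule with distortion at most $13/3$.
Given the order of the weights, it can be computed in time $O(m^4)$.
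\end{theorem}

The condition on $\tau$ controls the comparisons between distant members of a ladder, with no loss that depends on its length.

\begin{lemma}\label{lem:ladder}
The members of an $s$-ladder are distinct, $\frac12<\omega_1<\cdots<\omega_r$, and
\begin{align}
w_{k_hk_e}&>\omega_h &&(1\le h<e\le r),\label{eq:far}\\
w_{k_0k_e}&\ge\max\{1-\omega_1,\ 2\omega_1-1\} &&(1\le e\le r).\label{eq:bottom}
\end{align}
In particular, $j\notin P_s(j)$ for every $j$.
\end{lemma}

\begin{proof}
Firmness gives $\omega_1>\frac12$, and $\omega_{h+1}\ge\tau(k_h,k_{h+1})>\omega_h$.
This also proves \eqref{eq:far} for $h=e-1$.
For smaller $h$, downward induction gives $w_{k_{h+1}k_e}>\omega_{h+1}$.
Hence $c=k_e$ appears in the minimum defining $\tau(k_h,k_{h+1})$, and $w_{k_hk_e}\ge\tau(k_h,k_{h+1})>\omega_h$.

Since $w_{aa}=\frac12$, inequality \eqref{eq:far} shows that $k_1,\ldots,k_r$ are distinct.
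For $e\ge2$ we have $w_{k_1k_e}>\omega_1>w_{k_1k_0}$, so $k_e\ne k_0$.
Firmness, applied to the path $k_1\to k_e\to k_0$, now gives $w_{k_ek_0}<\omega_1$, while \eqref{eq:triangle} gives $w_{k_0k_e}\ge2\omega_1-1$.
This proves \eqref{eq:bottom} for $e\ge2$.
For $e=1$ it follows from $\frac12<\omega_1\le1$.
\end{proof}

\subsection{Two Comparisons of Social Costs}

Fix distinct candidates $i,j$ and a consistent $d$.
The first comparison applies when the victory of $i$ over $j$ is answered by a path back to $i$.

\begin{lemma}\label{lem:path}
Let $p=w_{ij}$ and $\eps=1-p$.
Suppose that some path from $j$ to $i$ has at most $q$ arcs, all of weight at least $p$.
Then there are $\Delta_1,\ldots,\Delta_q\ge0$ such that, for every $e\in\{0,\ldots,q\}$,
\begin{align}
\E A&\le\sum_{h=1}^q\Delta_h\min\{p,\ h\eps\},\label{eq:pathA}\\
\E B&\ge\sum_{h=1}^q\Delta_h\max\{\eps,\ 1-n_e(h)\eps\},\label{eq:pathB}
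\end{align}
where $n_e(h)=\max\{h-e,\ e+1-h\}$.
In particular, if $(i,j)$ is not $3$-firm, then $\SC(j)\le3\SC(i)$.
\end{lemma}

\begin{proof}
Write the path as $j=z_0,\ldots,z_q=i$, repeating $i$ at the end if necessary.
A voter \emph{accepts step $h$} if $z_{h-1}\succeq_v z_h$.
Each step is rejected by a share of at most $\eps$.
Let $y_h=\min\{x_{z_0},\ldots,x_{z_h}\}$ and $\Delta_h=y_{h-1}-y_h$, so that $\sum_h\Delta_h=x_j$.

We always have $A_v\le x_j$.
If $y_h\le t<y_{h-1}$, then $x_{z_h}\le t$.
By \eqref{eq:basic}, a voter with $A_v>t$ prefers both $i$ and $z_h$ to $j$, and in particular rejects one of the first $h$ steps.
The share of such voters is at most $\min\{p,h\eps\}$.
Integrating over $t$ gives \eqref{eq:pathA}.

If a voter accepts all of the steps $a+1,\ldots,b$, then $B_v\ge y_a-y_b$.
Indeed, either $y_a=y_b$, or $y_b=x_{z_c}$ for some $a<c\le b$ and \eqref{eq:basic} applies to $z_a\succeq_v z_c$.
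Let $F_h$ be the event that the voter accepts step $h$ and every step between it and $z_e$, which makes $n_e(h)$ steps in all.
The indices $h$ for which $F_h$ holds form an interval of accepted steps.
Moreover, $B_v\ge x_j$ when $j\succ_v i$.
Therefore $B_v\ge\sum_h\Delta_h\mathbf 1[F_h\text{ or }j\succ_v i]$, and taking expectations gives \eqref{eq:pathB}.

For $q=3$ and $e=2$, the coefficients in \eqref{eq:pathB} are at least $(\eps,p,p)$, and those in \eqref{eq:pathA} are at most $(\eps,p,p)$.
Hence $\E A\le\E B$.
\end{proof}

The second comparison uses proxies.
A \emph{cut} is a partition $I\sqcup J=C$ with $i\in I$ and $j\in J$.
Its \emph{demand} $\mu$ and the \emph{supply} $g(k)$ of a candidate $k$ are
\[
\mu=\min_{a\in I}w_{aj},
\qquad
g(k)=\begin{cases}\max_{b\in J}w_{bk}&\text{if }k\in I,\\ \max_{a\in I}w_{ka}&\text{if }k\in J.\end{cases}
\]

\begin{lemma}\label{lem:proxies}
Let $(u_k)_{k\in C}$ be nonnegative coefficients with sum at most $\lambda$.
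If $\sum_k u_kg(k)\ge\mu$ on every cut, then $\SC(j)\le(1+2\lambda)\SC(i)$.
\end{lemma}

\begin{proof}
For $0\le t<x_j$, let $\mu_t$ and $g_t$ refer to the cut with $I_t=\{a:x_a\le t\}$.
By \eqref{eq:basic}, a voter with $A_v>t$ prefers every member of $I_t$ to $j$.
Thus $\E A\le\int_0^{x_j}\mu_t\,dt$.

Fix $k$, and let $U_v=\max\{x_b:b\succeq_v k\}$ and $L_v=\min\{x_a:k\succeq_v a\}$.
Then $L_v\le x_k\le U_v$, and $B_v\ge U_v-L_v$ by \eqref{eq:basic}.
If $k\in I_t$, every voter who prefers some $b\notin I_t$ to $k$ has $L_v\le t<U_v$.
If $k\notin I_t$, the same holds for every voter who prefers $k$ to some $a\in I_t$.
Hence $\Pr[L_v\le t<U_v]\ge g_t(k)$, and $\E B\ge\int_0^{x_j}g_t(k)\,dt$.
Multiplying by $u_k$ and summing over $k$ gives $\lambda\E B\ge\int_0^{x_j}\mu_t\,dt\ge\E A$.
\end{proof}

\subsection{Redirecting a Ladder}

Let $k_0,\ldots,k_r=i$ be an $s$-ladder, and let $j$ be a candidate with $k_0\notin P_s(j)$.
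Every prefix with at least one arc is a ladder, so $j\notin\{k_1,\ldots,k_r\}$.
We allow $j=k_0$.
Write $\omega=\omega_1$.
The \emph{type} of a cut is the least $h$ with $k_h\in I$, which exists because $k_r=i$.
No prefix of the ladder can be extended to $j$, and the next lemma turns these failures into bounds on demand and supply.

\begin{lemma}\label{lem:cuts}
In this setting the following statements hold.
\begin{enumerate}
\item On a cut of type $h\ge1$, we have $\mu\le\frac{1+\omega_h}2$, $g(k_0)\ge\max\{1-\omega,2\omega-1\}$, and
\[
g(k_e)\ge\begin{cases}\omega_e&\text{if }1\le e\le h,\\ \omega&\text{if }e>h\ge2,\\ 1-\omega&\text{if }e>h=1.\end{cases}
\]
\item On a cut of type $0$, we have $g(k_e)\ge\min\{\mu,1-\omega_e\}$ for all $e\ge1$, and $g(k_1)\ge g(k_0)-(1-\omega)$.
\item There is a candidate $\ell$, independent of the cut, such that each cut of type $0$ satisfies one of the following conditions, and satisfies \textup{(a)} if $s=2$:
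\begin{enumerate}
\item[\textup{(a)}] $\mu\le\frac23$ and $g(k_0)\ge\mu$;
\item[\textup{(b)}] $\mu\le\frac34$, $g(k_0)\ge\mu$, and $g(\ell)\ge\mu$;
\item[\textup{(c)}] $\mu\le\frac23$, $g(k_0)\ge\frac\mu2$, and $g(\ell)\ge\mu$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, on every cut and for every $e\ge1$,
\begin{align}
k_e\in J&\ \Longrightarrow\ g(k_e)\ge\omega_e,\label{eq:inJ}\\
k_e\in I&\ \Longrightarrow\ \mu\le\tfrac{1+\omega_e}2\ \text{ and }\ g(k_e)\ge\min\{\mu,1-\omega_e\}.\label{eq:inI}
\end{align}
If $k_e\in J$, then $e<r$ and $g(k_e)\ge w_{k_ei}>\omega_e$ by \eqref{eq:far}.

Suppose that $k_e\in I$, and put $\beta=w_{k_ej}\ge\mu$.
If $\beta\le\omega_e$, then $g(k_e)\ge w_{jk_e}\ge1-\omega_e$, and \eqref{eq:inI} holds.
Assume $\beta>\omega_e$.
Since $k_0,\ldots,k_e,j$ is not a ladder, $\tau(k_e,j)\le\omega_e$.
So some $c\ne j$ has $w_{jc}\ge\beta$ and $w_{k_ec}\le\omega_e$.
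By \eqref{eq:triangle}, $2\beta-1\le\omega_e$, which gives the bound on $\mu$.
If $c\in J$, then $g(k_e)\ge w_{ck_e}\ge1-\omega_e$.
If $c\in I$, then $\mu\le w_{cj}\le1-\beta=w_{jk_e}\le g(k_e)$.
This proves \eqref{eq:inI}.

For statement (1), we have $k_0,\ldots,k_{h-1}\in J$ and $k_h\in I$.
The bound on $\mu$ is \eqref{eq:inI}.
For $e<h$, apply \eqref{eq:far} or \eqref{eq:bottom} to $g(k_e)\ge w_{k_ek_h}$.
For $e=h$, use $g(k_h)\ge w_{k_{h-1}k_h}=\omega_h$.
For $e>h$, use \eqref{eq:inJ} if $k_e\in J$.
Otherwise $g(k_e)\ge w_{k_{h-1}k_e}$, which is at least $\omega$ for $h\ge2$ by \eqref{eq:far}, and at least $1-\omega$ for $h=1$ by \eqref{eq:bottom}.

The first part of statement (2) follows from \eqref{eq:inJ} and \eqref{eq:inI}, since $\omega_e>\frac12$.
For the second part, choose $b\in J$ with $w_{bk_0}=g(k_0)$.
If $k_1\in I$, then $g(k_1)\ge w_{bk_1}\ge g(k_0)+\omega-1$ by \eqref{eq:triangle}.
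If $k_1\in J$, then $g(k_1)\ge\omega\ge g(k_0)+\omega-1$.

For statement (3), we may assume $j\ne k_0$, since otherwise no cut has type $0$.
Put $\alpha=w_{k_0j}$.
Every cut of type $0$ has $\mu\le\alpha$ and $g(k_0)\ge w_{jk_0}=1-\alpha$.
The pair $(k_0,j)$ is not $s$-firm, so we can fix a path from $j$ to $k_0$ with $q\le s$ arcs, all of weight at least $\alpha$.
Repeated use of \eqref{eq:triangle} gives $1-\alpha\ge q\alpha-(q-1)$, that is, $\alpha\le\frac q{q+1}$.
If $q=1$, then $\alpha\le\frac12$ and (a) holds.
Otherwise, let $\ell'$ and $\ell$ be the first and last interior vertices of the path, which coincide when $q=2$.
\begin{itemize}
\item If $\ell'\in I$, then $\mu\le w_{\ell'j}\le1-\alpha\le g(k_0)$. Also $\mu\le\min\{\alpha,1-\alpha\}\le\frac12$, so (a) holds.
\item If $\ell\in J$, then $g(k_0)$ and $g(\ell)$ are both at least $w_{\ell k_0}\ge\alpha\ge\mu$. This gives (a) for $q=2$ and (b) for $q=3$.
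\item Otherwise $\ell'\in J$ and $\ell\in I$, so $q=3$ and $g(\ell)\ge w_{\ell'\ell}\ge\mu$.
By \eqref{eq:triangle}, $\mu\le w_{\ell j}\le2(1-\alpha)\le2g(k_0)$.
Also $\mu\le\min\{\alpha,2-2\alpha\}\le\frac23$, so (c) holds.\qedhere
\end{itemize}
\end{proof}

We can now choose the proxies.
Let $\lambda_2=\frac53$ and $\lambda_3=\frac{15}8$.

\begin{lemma}\label{lem:redirect}
If $\SC(j)>(1+2\lambda_s)\SC(i)$ for some consistent $d$, then $P_s(i)\subsetneq P_s(j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path}, the pair $(i,j)$ is $3$-firm and hence also $2$-firm.
Thus $i\in P_s(j)\setminus P_s(i)$.
Suppose for contradiction that some $k_0\in P_s(i)$ is not in $P_s(j)$, and fix an $s$-ladder $k_0,\ldots,k_r=i$.
By Lemma~\ref{lem:proxies}, it suffices to find nonnegative coefficients with sum at most $\lambda_s$ whose total supply $G$ is at least $\mu$ on every cut.

We write $u_e$ for the coefficient of $k_e$, and set unmentioned coefficients to zero.
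In each of four cases, we first give coefficients with sum at most $\frac53$ that handle all cuts of positive type and all cuts satisfying (a).
The estimates come from Lemma~\ref{lem:cuts} and the elementary inequality
\begin{equation}\label{eq:min}
\min\{\mu,z\}\ge\tfrac32\,z\min\{\mu,\tfrac23\}\qquad(0\le z\le\tfrac23).
\end{equation}

\emph{Case 1: $\omega\ge\frac23$.}
Let $\eps=1-\omega$, $u_0=1-2\eps$, and $u_1=4\eps$.
The sum is $1+2\eps\le\frac53$.
On a cut of positive type,
\[
G\ge(1-2\eps)^2+4\eps(1-\eps)=1.
\]
On a cut of type $0$ with $g(k_0)\ge\mu$, we have $g(k_1)\ge\max\{\min\{\mu,\eps\},\mu-\eps\}\ge\frac\mu2$.
Hence $G\ge(1-2\eps)\mu+2\eps\mu=\mu$.

\emph{Case 2: $\frac35\le\omega<\frac23$.}
Since $1-\omega<\frac35\le\omega$, there are $u_0,u_1\ge0$ with
\[
u_0+u_1=\tfrac53,\qquad u_0(1-\omega)+u_1\omega=1.
\]
Then $G\ge1$ on cuts of positive type.
Subtracting the equations gives $u_0\omega+u_1(1-\omega)=\frac23$.
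On a cut of type $0$ with $g(k_0)\ge\mu$, inequality \eqref{eq:min} therefore yields
\[
G\ge u_0\min\{\mu,\omega\}+u_1\min\{\mu,1-\omega\}\ge\min\{\mu,\tfrac23\}.
\]

\emph{Case 3: $\omega<\frac35$ and $\omega_r<\frac23$.}
Let $u_1=\frac53$.
On a cut of positive type, $G\ge\frac53\omega>\frac56>\mu$.
On a cut of type $0$, $G\ge\frac53\min\{\mu,\frac25\}\ge\min\{\mu,\frac23\}$.

\emph{Case 4: $\omega<\frac35$ and $\omega_r\ge\frac23$.}
Let $e\ge2$ be the first index with $\omega_e\ge\frac23$.
Since $\omega<\frac35<\omega_e$, there are $u_1,u_e\ge0$ with
\[
u_1+u_e=\tfrac53,\qquad u_1\omega+u_e\omega_e=1.
\]
Here $u_e=\frac{1-5\omega/3}{\omega_e-\omega}\le\frac{1-5\omega/3}{2/3-\omega}\le1$, because $\omega>\frac12$.
On a cut of type $h\ge e$, we have $G\ge1$.
On a cut of type $h$ with $2\le h<e$, we have $G\ge\frac53\omega>\frac56>\mu$.
On a cut of type $1$,
\[
G\ge u_1\omega+u_e(1-\omega)=\tfrac53\omega-u_e(2\omega-1)\ge1-\tfrac\omega3\ge\tfrac{1+\omega}2\ge\mu,
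\]
where we used $\omega<\frac35$.
Finally, $u_1(1-\omega)+u_e(1-\omega_e)=\frac23$, so \eqref{eq:min} gives $G\ge\min\{\mu,\frac23\}$ on every cut of type $0$.

This completes the proof for $s=2$.
For $s=3$, increase the coefficient of $\ell$ until the sum is $\frac{15}8$.
It remains to check the cuts satisfying (b) or (c), on which $g(\ell)\ge\mu$.

In Case 1 the increase is $\frac78-2\eps$, and cuts satisfying (b) were already handled.
Under (c), inequality \eqref{eq:min} gives $g(k_1)\ge\frac32\eps\mu$, so
\[
G\ge\Bigl(\tfrac{1-2\eps}2+6\eps^2+\tfrac78-2\eps\Bigr)\mu
=\Bigl(1+6\bigl(\eps-\tfrac14\bigr)^2\Bigr)\mu\ge\mu.
\]
In Cases 2--4 the increase is $\frac5{24}>\frac16$, so it is enough that the original coefficients supply $\frac56\mu$.
Under (b), they supply at least $\min\{\mu,\frac23\}\ge\frac89\mu$.
Under (c), they supply at least $\mu$ in Cases 3 and 4.
In Case 2, condition (c) gives $g(k_0)\ge\frac\mu2$ and $g(k_1)\ge\min\{\mu,\frac13\}\ge\frac\mu2$, so they supply at least $\frac56\mu$.
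\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the winner $j$ had $\SC(j)>\frac{13}3\SC(i)$ for some $i$, Lemma~\ref{lem:redirect} would give $|P_2(i)|<|P_2(j)|$, contrary to the choice of $j$.

Firmness and the inequalities $\tau(b,c)>w_{ab}$ are decided by comparing weights, so the rule is a margin-order rule.
All these tests can be performed in time $O(m^4)$.
Form a graph on the ordered pairs of distinct candidates, with an arc from $(a,b)$ to $(b,c)$ when $\tau(b,c)>w_{ab}$.
Then $k\in P_s(j)$ exactly when a pair ending in $j$ is reachable from an $s$-firm pair beginning with $k$.
The graph has $O(m^3)$ arcs, and one search for each $k$ finds all the sets $P_s(j)$.
\end{proof}

\subsection{A Randomized Rule}

We use $s=3$ here because it makes the ladder relation asymmetric.
Call $j$ \emph{minimal} if there is no candidate $i$ with $P_3(i)\subsetneq P_3(j)$.

\begin{lemma}\label{lem:lottery}
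There is a lottery $\pi$ on the minimal candidates with $\pi(\{j:k\in P_3(j)\})\le\frac12$ for every $k\in C$.
\end{lemma}

\begin{proof}
Suppose that $k,k_1,\ldots,j$ and $j,j_1,\ldots,k$ are both $3$-ladders, with $w_{kk_1}\le w_{jj_1}$ by symmetry.
Consider the sequence $k_1,j,j_1,k$ with consecutive repetitions deleted.
By \eqref{eq:far}, each of its at most three arcs has weight at least $w_{kk_1}$.
This contradicts the $3$-firmness of $(k,k_1)$.
Hence, for each $k$, the sets $\{j:k\in P_3(j)\}$ and $P_3(k)$ are disjoint.

The game with payoff $\mathbf 1[k\in P_3(j)]-\mathbf 1[j\in P_3(k)]$ is skew-symmetric and has value zero.
Thus some lottery $\pi$ satisfies $\pi(\{j:k\in P_3(j)\})\le\pi(P_3(k))$ for all $k$.
By disjointness, the left side is at most $\frac12$.
Now move the probability of each $j$ to a minimal candidate $j'$ with $P_3(j')\subseteq P_3(j)$.
This cannot increase the left side for any $k$.
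\end{proof}

\begin{mechanism}[Ladder Lottery]
Compute a lottery as in Lemma~\ref{lem:lottery} from the sets $P_3(j)$, using a fixed polynomial-time linear programming algorithm, and draw the winner from it.
\end{mechanism}

\begin{theorem}\label{thm:random}
For every number of candidates, the Ladder Lottery is a polynomial-time randomized margin-order rule with distortion at most $31/8$.
\end{theorem}

\begin{proof}
The sets $P_3(j)$ depend only on the order of the weights and are computed as above.
Let $i$ be optimal.
By Lemma~\ref{lem:redirect}, every minimal $j$ has $\SC(j)\le\frac{19}4\SC(i)$.
With probability at least $\frac12$, the winner $j$ satisfies $i\notin P_3(j)$.
Then $j=i$ or $(i,j)$ is not $3$-firm, so $\SC(j)\le3\SC(i)$ by Lemma~\ref{lem:path}.
The expected cost is at most $\frac12(3+\frac{19}4)\SC(i)=\frac{31}8\SC(i)$.
\end{proof}

\section{Five, Six, and Seven Candidates}\label{sec:small}

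For $2\le m\le4$, it follows from \cite{abeps} that $D_m^{\mathrm{ord}}=3$.
We determine the next three values.
Ranked Pairs inserts the arcs in nonincreasing order of weight, with fixed tie-breaking, and skips any arc that would close a cycle.
It selects the source of the resulting graph, and is a margin-order rule.

\begin{theorem}\label{thm:small}
We have $D_5^{\mathrm{ord}}=D_6^{\mathrm{ord}}=11/3$ and $D_7^{\mathrm{ord}}=4$.
Ranked Pairs attains these values.
\end{theorem}

\begin{proof}
The lower bounds are part of Theorem~\ref{thm:lower} below.
Let $j$ be the Ranked Pairs winner, and let $i\ne j$.
The arc $i\to j$ was skipped, so some path from $j$ to $i$ has at most $m-1$ arcs, all of weight at least $p=w_{ij}$ (see also \cite[Lemma~2.2]{kempe}).
We apply Lemma~\ref{lem:path}, with $\eps=1-p$.

For $m=7$, take $q=6$ and add the inequalities \eqref{eq:pathB} for $e=2,4,6$.
The resulting coefficient of $\Delta_1$ is at least $3\eps$, and that of $\Delta_2$ is at least $p+2\eps$.
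For $3\le h\le6$, one of the three values $n_e(h)$ equals $1$ and another equals $2$.
The coefficient of $\Delta_h$ is therefore at least $p+(1-2\eps)+\eps=2p$.
Each coefficient is at least twice its counterpart in \eqref{eq:pathA}.
Hence $\E A\le\frac32\E B$, which gives distortion at most $4$.

For $m\in\{5,6\}$, take $q=5$.
The coefficients in \eqref{eq:pathB} for $e=2$ and $e=4$ are at least
\[
(\eps,\ p,\ p,\ \eps,\ \eps)\qquad\text{and}\qquad(\eps,\ \eps,\ \max\{\eps,p-\eps\},\ p,\ p).
\]
We need a convex combination that is at least $\frac34\min\{p,h\eps\}$ in each coordinate $h$.
The first coordinate always satisfies this.
If $p\le\frac23$, the average of the two vectors is at least $\frac12\ge\frac34p$ in the other coordinates.
If $p>\frac23$, give the second vector the weight $\theta=\frac{7p-4}{4(2p-1)}\in[0,1]$.
Coordinates $4$ and $5$ then equal $\frac34p$, coordinate $2$ equals $1-\frac34p\ge\frac32\eps$, and coordinate $3$ equals
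\[
p-\theta\eps=\frac34p+\frac{(3p-2)^2}{4(2p-1)}.
\]
Hence $\E A\le\frac43\E B$, which gives distortion at most $11/3$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the guarantees of C2 rules cannot be obtained from the order alone.

\begin{theorem}\label{thm:lower}
For $m\in\{5,6\}$ we have $D_m^{\mathrm{ord}}\ge11/3$, and for every $m\ge7$ we have $D_m^{\mathrm{ord}}\ge4$.
\end{theorem}

\begin{theorem}\label{thm:lower-random}
For every $N\ge1$, every randomized margin-order rule on $5N$ candidates has distortion at least $\frac{71}{23}-\frac{40}{23N}$.
\end{theorem}

\subsection{Comonotone Profiles}

The lower bounds of \cite{crtw,lw} use several profiles with equal weights.
We need less than equality.
Call a finite family of profiles \emph{comonotone} if there is a score $S:C\times C\to\mathbb R$ such that, in each profile, $w_{ab}$ is a nondecreasing function of $S(a,b)$.
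The function may depend on the profile.

\begin{lemma}\label{lem:comonotone}
Fix a comonotone family and a margin-order rule with finite distortion $\rho$.
There is a lottery $\pi$, concentrated on one candidate if the rule is deterministic, such that
\[
\sum_c\pi(c)\SC(c)\le\rho\,\SC(i)
\]
for every profile in the family, every pseudo-metric consistent with it, and every $i\in C$.
\end{lemma}

\begin{proof}
Consider a union of copies of the profiles in which each profile appears at least once.
A difference $w_{ab}-w_{ce}$ in the union is a positive combination of the corresponding differences in the family.
No two of these have opposite signs.
All such unions are therefore order-equivalent, and the rule returns the same lottery $\pi$ on them.

Fix a profile $\sigma$ in the family and a consistent $d$.
Take $K$ copies of $\sigma$, placed according to $d$, and one copy of each other profile.
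Place each voter of the other profiles at distance $M$ from all other points, where $M$ is the diameter of $d$.
This is a consistent pseudo-metric.
In it, each candidate $c$ costs $K\,\SC(c)$ plus a constant independent of $K$.
Divide the distortion guarantee by $K$ and let $K\to\infty$.
\end{proof}

We specify distances by the biased metrics of Charikar and Ramakrishnan \cite{cr} (see \cite[Definition~3.1]{crtw}).
For any profile and any $x\in\mathbb R_{\ge0}^C$ with $x_i=0$, there is a consistent pseudo-metric with
\begin{equation}\label{eq:biased}
d(v,i)=\frac12\max_{b\succeq_v a}(x_b-x_a),
\qquad
d(v,c)=d(v,i)+\min_{a:\,c\succeq_v a}x_a.
\end{equation}

\subsection{A Path with Increasing Margins}

Let $C=\{1,\ldots,m\}$ with $m\ge5$.
Define a skew-symmetric score by $S(c,c+1)=c+1$, and $S(b,a)=1$ for $b\ge a+2$.
Thus the victories along the path $1\to2\to\cdots\to m$ become stronger as we proceed, and all other victories are weaker and point backward.
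We construct one profile against each candidate.

The profile $\sigma_0$ has three voters.
The first ranks $1\succ2\succ\cdots\succ m$.
The other two start from the reverse ranking.
The second swaps the pairs $\{1,2\},\{3,4\},\ldots$, and the third swaps the pairs $\{2,3\},\{4,5\},\ldots$.
For $m=5$, the rankings are $12345$, $53412$, and $45231$.
Every arc of positive score has weight $\frac23$.

Let $H=\lceil m/2\rceil$, and apply \eqref{eq:biased} with $i=m$ and $x_c=H-\lceil c/2\rceil$.
The three voters are at distances $\frac{H-1}2$, $0$, and $\frac12$ from $m$.
Their distances from $1$ are larger by $0$, $H-1$, and $H-1$, respectively.
Therefore
\begin{equation}\label{eq:closing}
\frac{\SC(1)}{\SC(m)}=5-\frac4H.
\end{equation}
For $m=5$, the costs of candidates $1,\ldots,5$ are $\frac{11}2,\frac92,\frac72,\frac52,\frac32$, so
\begin{equation}\label{eq:closing5}
\frac{\SC(c)}{\SC(5)}=\frac{11}3-\frac23(c-1).
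\end{equation}

For $1\le t<m$, the profile $\sigma_t$ has four voters, built with the cancellation device of McGarvey \cite{mcgarvey}.
Split the arcs $c\to c+1$ with $c\ge t$ into two matchings according to the parity of $c$.
For each matching, possibly empty, divide $C$ into blocks: the ordered pairs $(c,c+1)$ of the matching and the remaining singletons.
A \emph{forward} voter lists the blocks in some order, beginning with the block of $t$.
A \emph{backward} voter lists the blocks in the opposite order and keeps the order within each block.
Then $w_{c,c+1}=\frac34$ for $c\ge t$, and all other pairs are tied.
In terms of the score, $w_{ab}$ equals $\frac34$ if $S(a,b)>t$, equals $\frac14$ if $S(a,b)<-t$, and equals $\frac12$ otherwise.

Exactly the two forward voters rank $t$ first.
Apply \eqref{eq:biased} with $i=t$ and $x_c=1$ for all $c\ne t$.
Then $\SC(t)=1$, and
\begin{equation}\label{eq:step}
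\frac{\SC(c)}{\SC(t)}=1+4w_{tc}=\begin{cases}4&\text{if }c=t+1,\\ 3&\text{if }c\notin\{t,t+1\}.\end{cases}
\end{equation}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family $\sigma_0,\ldots,\sigma_{m-1}$ is comonotone with score $S$.
For a deterministic margin-order rule with finite distortion $\rho$, let $j$ be the candidate given by Lemma~\ref{lem:comonotone}.
If $j\ge2$, then \eqref{eq:step} with $t=j-1$ gives $\rho\ge4$.
If $j=1$, then \eqref{eq:closing} gives $\rho\ge5-4/\lceil m/2\rceil$.
This equals $11/3$ for $m\in\{5,6\}$ and is at least $4$ for $m\ge7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-random}]
In the five-candidate construction, replace each candidate $c$ by a class $C_c$ of $N$ clones that are consecutive in every ranking.
In $\sigma_0$, replace each voter by two voters who order every class in opposite ways.
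When the clones inherit the coordinate $x_c$, the ratio \eqref{eq:closing5} holds for every member of $C_c$.

For each $t\le4$ and each $i\in C_t$, form a version of $\sigma_t$ as follows.
The forward voters use a fixed order within every class, with $i$ first in $C_t$, and the backward voters use the reverse orders.
Take $x_i=0$ and all other coordinates equal to $1$.
As in \eqref{eq:step}, the cost relative to $i$ is $4$ on $C_{t+1}$ and $3$ for all remaining candidates other than $i$.

Clones are tied in all these profiles.
The family is therefore comonotone, with the score $S$ between classes and score zero within classes.
Let a margin-order rule have finite distortion $3+\eta$, and let $\pi$ be the lottery of Lemma~\ref{lem:comonotone}.
For each $t\le4$, choose $i\in C_t$ with $\pi(i)\le1/N$.
The corresponding profile gives $3+\pi(C_{t+1})-2\pi(i)\le3+\eta$, so $\pi(C_{t+1})\le\eta+2/N$.
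Now \eqref{eq:closing5} gives
\[
3+\eta\ \ge\ \frac{11}3-\frac23\sum_{c=2}^5(c-1)\pi(C_c)\ \ge\ \frac{11}3-\frac{20}3\Bigl(\eta+\frac2N\Bigr).
\]
Rearranging yields $\eta\ge\frac2{23}-\frac{40}{23N}$.
\end{proof}

\section{Conclusion}

Sorting the pairwise majorities is enough to improve on both of the optimal guarantees available from the majority relation.
The Ladder rule has distortion at most $13/3$, and its randomized variant has distortion at most $31/8$.
The sizes of the majorities still matter: with seven or more candidates, no deterministic margin-order rule has distortion below $4$, while the Path-Unblanketed Set rule does.

The value of $D_m^{\mathrm{ord}}\in[4,13/3]$ remains open for $m\ge8$.
In our analysis, the constant $\lambda_2=\frac53$ is the sum of two demands, $\frac23$ on cuts of type $0$ and $1$ on cuts near the top of the ladder.
One route to distortion $4$ would be to enlarge the family of ladders so that these two demands cannot both be large.
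The randomized gap is wider, and we do not expect either of our randomized bounds to be tight.

\end{document}
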